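\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsfonts}
\usepackage{geometry}
\usepackage[onehalfspacing]{setspace}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{\textbf{Local Minimax Rates for Dynamic Panels with Measurement Error: The Role of Zeros of the Moment Generating Function}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how well the autoregressive coefficient of a mismeasured dynamic panel can be estimated when it may be close to zero. The errors are iid with unknown laws, the interactive effects are bounded, strong and of known number, and $N$ and $T$ are comparable. Among laws with an exponential moment of order $\tau$, the local minimax rate has exponent $\gamma=\min\{1/2,\tau/(4\zeta_0)\}$ in $1/(NT)$. Here $\zeta_0$ is the distance from the imaginary axis to the zeros of the moment generating function of the innovation, capped at $\tau$. If only a moment of some finite order $k\ge4$ is bounded, the rate is $(NT)^{-1/4}$ near every pair of error laws with nondegenerate innovation, normal or not.

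\medskip
\noindent JEL Classification: C14, C23, C26
\end{abstract}

\section{Introduction}

We consider a dynamic panel with interactive fixed effects whose outcome $Y_{it}^{\ast}$ is recorded with error:
\begin{eqnarray}
Y_{it}^{\ast} &=& \alpha Y_{it-1}^{\ast}+\lambda_i'f_t+\epsilon_{it},\qquad i=1,\ldots,N,\quad t=1,\ldots,T, \label{latent}\\
Y_{it} &=& Y_{it}^{\ast}+\eta_{it}. \label{observed}
\end{eqnarray}
The innovations $\epsilon_{it}$ and the measurement errors $\eta_{it}$ are iid with unknown laws. We write $n=NT$. Lee, Moon and Weidner (2012) (hereafter LMW) estimate $\alpha$ by a least-squares minimum distance (LS-MD) method, with $Y_{it-2},Y_{it-3},\ldots$ as instruments. They obtain the rate $n^{-1/2}$ for a fixed $\alpha\neq0$. Their asymptotic variance grows like $\alpha^{-2}$ as $\alpha\to0$, because the instruments lose their relevance. Our aim is to determine how much of this loss any estimator must suffer.

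Two facts point in opposite directions. The first is that, apart from the effects, $Y_{it}$ is an ARMA(1,1) process whose roots nearly cancel when $\alpha$ is small. This is a leading example of weak identification (Andrews and Cheng, 2012). The second autocovariance is of order $\alpha^2$, which suggests the worst-case rate $n^{-1/4}$ for normal errors. The second fact is that non-normality supplies further instruments in errors-in-variables models (Geary, 1942; Reiers{\o}l, 1950; Erickson and Whited, 2002; Ben-Moshe, 2021). One might therefore hope that skewed or fat-tailed innovations restore the rate $n^{-1/2}$.

Our main result is that the rate is governed by a different feature of the innovation. Let $N$ and $T$ be comparable, and let the effects be bounded, strong and of known number. Suppose that both errors have a bounded exponential moment of order $\tau$. Let $\zeta_0$ be the distance from the imaginary axis to the complex zeros of $z\mapsto Ee^{z\epsilon_{it}}$ in the strip $|\re z|<\tau$, with $\zeta_0=\tau$ if there are none. Then the best rate that holds uniformly over $|\alpha|\le\bar\alpha<1$ and over a small neighborhood of the two error laws is $n^{-\gamma}$, where
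\begin{equation}
\gamma=\min\left\{\frac12,\ \frac{\tau}{4\zeta_0}\right\}\in\left[\frac14,\frac12\right]. \label{gamma}
\end{equation}
The rate is sharp up to constants when $\zeta_0<\tau/2$ or $\zeta_0=\tau$. In between, it is sharp up to an arbitrarily small power of $n$. The law of the measurement error does not enter $\gamma$.

With uniformly distributed innovations, for example, the restriction $\alpha\ne0$ can be dropped at no cost in the rate. With gamma or Laplace innovations the rate is $n^{-1/4}$, and the order $\alpha^{-2}$ of the LS-MD variance cannot be improved. Normal mixtures produce every exponent in between. If, as in LMW, only a moment of finite order is bounded, the rate is $n^{-1/4}$ near every pair of laws.

The closest earlier work that we know of is Boot and Juodis (2023). They observe that the third-moment estimator of a static errors-in-variables slope fails at zero, and they construct an estimator that remains consistent there, at a rate slower than $n^{-1/4}$. Lee, Moon and Zhou (2017) study many lagged instruments in mismeasured dynamic panels. Zhu (2019) and Armstrong, Weidner and Zeleneev (2022) study the limits to inference caused by weak factors, whereas our lower bounds hold even if the effects are known. Zeros of transforms usually appear as an obstacle, either to deconvolution (Evdokimov and White, 2012) or to the completeness of location families (Mattner, 1993; D'Haultf{\oe}uille, 2011). Our estimator puts that incompleteness to use. Our lower bounds borrow the idea of a signed L\'evy measure from the theory of quasi-infinitely divisible laws (Lindner, Pan and Sato, 2018). To our knowledge, neither (\ref{gamma}) nor a lower bound of this kind around arbitrary non-normal laws has appeared before.

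\section{Contour Estimation}

We condition on the effects and take the stationary solution of (\ref{latent}), so that
\[
Y_{it}=\Theta_{it}+W_{it},\qquad W_{it}=X_{it}+\eta_{it},\qquad X_{it}=\sum_{j\ge0}\alpha^j\epsilon_{it-j},
\]
where $\Theta_{it}=\lambda_i'F_t$ and $F_t=\sum_{j\ge0}\alpha^jf_{t-j}$. The $N\times T$ matrix $\Theta$ has rank $R$. For complex $z$ let $M_\epsilon(z)=Ee^{z\epsilon_{it}}$, and define $M_\eta$, $M_X$ and $M_W=M_XM_\eta$ in the same way.

Suppose that $M_\epsilon(z_0)=0$. The quasi-difference $Y_{it+1}-\alpha Y_{it}$ does not involve $\epsilon_{it}$, while $e^{z_0Y_{it}}$ contains the factor $e^{z_0\epsilon_{it}}$. Hence
\[
E\left[e^{z_0Y_{it}}\left(Y_{it+1}-\alpha Y_{it}\right)\right]=0 .
\]
A function of the mismeasured regressor itself is thus a valid instrument, and its relevance does not come from serial correlation. Since $z_0$ is not known exactly and may be a multiple zero, we work with the related identity
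\begin{equation}
\frac{E[W_{it+1}e^{zW_{it}}]}{E[e^{zW_{it}}]}=\alpha\,\frac{M_X'(z)}{M_X(z)} . \label{identity}
\end{equation}
The integral of (\ref{identity}) around a circle is $2\pi\ii\alpha$ times the number of zeros of $M_X$ inside. That number is an integer, so small changes in the laws leave it unchanged.

The estimator uses a number $\zeta\in[\tau/2,\tau]$, a circle $\Gamma$, an integer $m\ge1$ and a constant $h>0$. We write $Y_{[R]}$ for a best rank-$R$ approximation of a matrix $Y$, and $Y^+$ for its Moore--Penrose inverse.

Step 1: Let $\hat W=Y-Y_{[R]}$ and $\hat c_k=n^{-1}\sum_i\sum_{t>k}\hat W_{it}\hat W_{it-k}$ for $k=1,2$.

Step 2: Let $N_1=\lfloor N/2\rfloor$ and $T_1=\lfloor T/3\rfloor$. The row groups $i\le N_1$, $i>N_1$ and the column groups $t\le T_1$, $t>2T_1$ define blocks $Y_{11},Y_{12},Y_{21},Y_{22}$. As in Owen and Perry (2009), predict $\Theta_{22}$ by $Y_{21}\{(Y_{11})_{[R]}\}^+Y_{12}$. Clip the entries of this matrix to the range $[-\bar\theta,\bar\theta]$ of the effects, and subtract them from $Y_{22}$ to obtain $V_{it}$. Let $[v]$ denote $v$ clipped to $[-L,L]$, where $L=(\log n)/(2\zeta)$. With $\mathbb E_n$ the average over $i>N_1$ and $2T_1<t<T$, put
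\[
\hat A(z)=\mathbb E_nV_{it+1}e^{z[V_{it}]},\qquad \hat B(z)=\mathbb E_ne^{z[V_{it}]},\qquad
\hat\alpha_\Gamma=\re\frac1{2\pi\ii m}\oint_\Gamma\frac{\hat A(z)}{\hat B(z)}\,dz .
\]
Set $\hat\alpha_\Gamma=0$ if $\hat B$ has a zero on $\Gamma$, or if $\zeta=\tau$.

Step 3: Let $g=\tau/(4\zeta)$ and $h_n=hn^{g-1/2}$. Put $\hat\alpha=\hat c_2/\hat c_1$ if $|\hat c_1|\ge h_n$, and $\hat\alpha=\hat\alpha_\Gamma$ otherwise.

In words, the estimator uses the second lag as an instrument when that instrument is strong enough, and the contour integral when it is not.

\section{Asymptotic Results}

\begin{assumption}\label{ass}
(i) The errors $\epsilon_{it}\sim P_\epsilon$ and $\eta_{it}\sim P_\eta$ have mean zero, are iid over $i$ and $t$, and are independent of each other. (ii) $|\alpha|\le\bar\alpha$, where $0<\bar\alpha<1$. (iii) $\Theta$ is nonrandom with known rank $R$, its entries are at most $\bar\theta$ in absolute value, and the $R$th singular value of $\Theta_{11}$ is at least $\underline\theta\sqrt n$. The positive constants $\bar\theta,\underline\theta$ are known and such that these matrices exist. (iv) $N,T\to\infty$ with $N/T\to\kappa^2\in(0,\infty)$.
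\end{assumption}

Part (iii) says that the factors are bounded and strong. For $R=1$ and suitable constants, it holds with probability approaching one under the conditions that LMW place on $\lambda_i$ and $f_t$. Every such $\Theta$ is compatible with every $\alpha$, since we may take $f_t=F_t-\alpha F_{t-1}$. Part (ii) allows $\alpha=0$.

Fix $\tau>0$ and two mean-zero laws $P$ and $Q$ under which $e^{\tau|y|}$ is integrable. We assume throughout that $P$ is nondegenerate. With $d$ the L\'evy distance, let
\[
\mathcal U_\delta(P)=\left\{\tilde P:\ \int y\,d\tilde P=0,\quad d(\tilde P,P)<\delta,\quad\int e^{\tau|y|}d\tilde P<\int e^{\tau|y|}dP+\delta\right\}.
\]
Let $\mathcal M_\delta$ be the set of all $(\alpha,\Theta,P_\epsilon,P_\eta)$ that satisfy Assumption \ref{ass} with $P_\epsilon\in\mathcal U_\delta(P)$ and $P_\eta\in\mathcal U_\delta(Q)$. The local minimax error is
\[
r_n(\delta)=\inf\left\{r:\ \inf_{\tilde\alpha}\ \sup_{\mathcal M_\delta}\ \Pr\left(|\tilde\alpha-\alpha|>r\right)\le\tfrac14\right\},
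\]
where $\tilde\alpha$ ranges over all estimators. Finally, with $M_P(z)=\int e^{zy}dP$, let
\[
\zeta_0=\inf\left\{|\re z|:\ M_P(z)=0,\ |\re z|<\tau\right\},
\]
and let $\zeta_0=\tau$ if this set is empty.

\begin{theorem}\label{upper}
Let $\zeta\in[\tau/2,\tau]$ satisfy $\zeta>\zeta_0$ or $\zeta=\tau$. There are $\Gamma$, $m$, $h$ and $\delta>0$, depending only on $(P,Q,\tau,\zeta,\bar\alpha)$, such that $\hat\alpha-\alpha=O_p(n^{-\tau/(4\zeta)})$ uniformly over $\mathcal M_\delta$.
\end{theorem}

To see where the lower bounds come from, notice that to first order in $\alpha$ the law of $W$ depends on the parameters only through $M_\epsilon M_\eta$ and $\alpha\log M_\epsilon$. Both are constant along the path
\[
s\mapsto\left(\alpha/(1-s),\ M_\epsilon^{1-s},\ M_\eta M_\epsilon^{s}\right).
\]
If $M_\epsilon$ has no zeros, a small smoothing of the laws makes this a path of genuine probability distributions. A zero creates a branch point, and then only a truncated version of the path is available.

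\begin{theorem}\label{lower}
For every $\delta>0$ there is $c>0$ such that the following bounds hold for large $n$, even if $\Theta$ is known.

(i) $r_n(\delta)\ge cn^{-1/2}$.

(ii) If $\tau/2<\zeta_0<\tau$, then $r_n(\delta)\ge n^{-\tau/(4\zeta_0)-\varepsilon}$ for each fixed $\varepsilon>0$.

(iii) If $\zeta_0=\tau$, then for all $a\in(0,\bar\alpha/2]$ the minimax error over the part of $\mathcal M_\delta$ with $a\le\alpha\le2a$ is at least $c\min\{a,\,1/(a\sqrt n)\}$.
\end{theorem}

For $a\ge n^{-1/4}$, the bound in (iii) has the same order as the asymptotic standard error of the LS-MD estimator. It is largest at $a=n^{-1/4}$. The two theorems together give our main result.

\begin{theorem}\label{main}
Let Assumption \ref{ass} hold, and define $\gamma$ by (\ref{gamma}).

(i) If $\zeta_0<\tau/2$, then $r_n(\delta)\asymp n^{-1/2}$ for all small $\delta$.

(ii) If $\tau/2\le\zeta_0<\tau$ and $\varepsilon>0$, then for all small $\delta$ we have $n^{-\gamma-\varepsilon}\le r_n(\delta)\le n^{-\gamma+\varepsilon}$ for large $n$.

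(iii) If $\zeta_0=\tau$, then $r_n(\delta)\asymp n^{-1/4}$ for all small $\delta$.
\end{theorem}

LMW assume only a finite moment of order greater than eight. In such a class the rate does not depend on the laws at all.

\begin{corollary}\label{poly}
Let Assumption \ref{ass} hold, and replace $e^{\tau|y|}$ by $|y|^k$, with $k\ge4$, in the condition on $(P,Q)$ and in the definition of $\mathcal U_\delta$. Then $r_n(\delta)\asymp n^{-1/4}$ for every such $(P,Q)$ and all small $\delta$.
\end{corollary}

\section{Examples}

In each example $Q$ is any mean-zero law with an exponential moment of order $\tau$.

\begin{enumerate}
\item \textbf{Uniform innovations}: Here $M_P(z)=\sinh(bz)/(bz)$ vanishes on the imaginary axis. The rate is $n^{-1/2}$ for every $\tau>0$.

\item \textbf{Sub-Gaussian innovations}: Here $M_P$ is entire of order at most two. By Hadamard's theorem it has a zero $z_0$ unless $P$ is normal. The rate is then $n^{-1/2}$ whenever $\tau>2|\re z_0|$.

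\item \textbf{Infinitely divisible innovations}: The normal, Laplace, logistic, centered gamma and centered Poisson laws are of this type. By the L\'evy--Khintchine formula, $M_P$ has no zeros inside its strip of convergence (Lukacs, 1970, Chapter 8). The rate is $n^{-1/4}$, however large the skewness or the kurtosis.

\item \textbf{Normal mixtures}: Let $P$ mix two normal laws with a common variance, means one unit apart, and weights $1-w$ and $w$, where $w\le1/2$. The zeros of $M_P$ are those of $1-w+we^{z}$ or their negatives, so $\zeta_0=\min\{\tau,\log((1-w)/w)\}$. As $w$ decreases from $1/2$ to $0$, the exponent $\gamma$ passes through all of $[1/4,1/2]$.
\end{enumerate}

\section{Discussions}

\noindent\textbf{Choice of the Contour: }In Theorem \ref{upper} the circle and the integer $m$ depend on the center $(P,Q)$ of the neighborhood. This knowledge is not needed when the innovation has a simple zero that the measurement error does not share.

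\begin{proposition}\label{global}
Fix $\zeta\in[\tau/2,\tau)$ and $K>0$. Let $\mathcal C$ be the set of mean-zero pairs $(P_\epsilon,P_\eta)$ such that $Ee^{\tau|\epsilon_{it}|}\le K$, $Ee^{\tau|\eta_{it}|}\le K$, and for some $z_0$
\[
M_\epsilon(z_0)=0,\qquad |z_0|\le K,\qquad|\re z_0|\le\zeta-1/K,\qquad|M_\epsilon'(z_0)M_\eta(z_0)|\ge1/K .
\]
There is a single estimator whose error is $O_p(n^{-\tau/(4\zeta)})$ uniformly over $\mathcal C$ and over all $(\alpha,\Theta)$ in Assumption \ref{ass}.
\end{proposition}

\noindent\textbf{Limitations: }The results concern rates only. We do not derive limit distributions or optimal constants, and we do not identify the slowly varying factor, if any, in Theorem \ref{main}(ii). The lower bounds use neither the strength of the factors nor the ratio $N/T$, but our estimator uses both. Independence of the errors, as opposed to lack of correlation, is essential for (\ref{identity}).

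\section{Appendix}

Throughout, $c$ and $C$ are positive constants that do not depend on $n$, and $\|\cdot\|$ is the spectral norm. Stochastic orders are uniform over the parameter set. We often use the following fact. If laws converge weakly and their exponential moments of order $\tau$ are bounded, then their moments converge, and their transforms converge locally uniformly on $|\re z|<\tau$.

\subsection{Proof of Theorem \ref{upper}}

For small $\delta$ we have $\sigma_\epsilon^2=E\epsilon_{it}^2\ge\underline\sigma^2>0$ on $\mathcal M_\delta$. Jensen's inequality gives
\[
Ee^{\tau|W_{it}|}\le Ee^{\tau|\eta_{it}|}\left(Ee^{\tau|\epsilon_{it}|}\right)^{1/(1-\bar\alpha)}\le C .
\]
We use three known results.

(a) An $N\times T$ matrix of independent mean-zero entries with fourth moments at most $C$ has expected spectral norm $O(\sqrt N+\sqrt T)$ (Lata{\l}a, 2005). Summing over the lags in $X_{it}$ gives $\|W\|=O_p(n^{1/4})$.

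(b) For matrices $U_1,U_2$ of the same size, $\|U_1^+-U_2^+\|\le2\max\{\|U_1^+\|,\|U_2^+\|\}^2\|U_1-U_2\|$ (Wedin, 1973).

(c) Let $\xi_t$ be a function of independent shocks dated up to $t$. Suppose that replacing the shocks dated $t-j$ by independent copies changes $\xi_t$ by at most $b_j$ in $L^2$. Then $\sum_{t\le T}\xi_t$ has standard deviation at most $\sqrt T\sum_jb_j$ (Wu, 2005). Indeed, the martingale projections of the $\xi_t$ on date $t-j$ have norm at most $b_j$ and are orthogonal across $t$.

\medskip\noindent\textbf{Step 1: Autocovariances.} Let $c_k=\alpha^k\sigma_\epsilon^2/(1-\alpha^2)$. The matrix $\hat W-W=\Theta-Y_{[R]}$ has rank at most $2R$ and norm at most $2\|W\|$. Replacing $\hat W$ by $W$ therefore changes $\hat c_k$ by at most $16R\|W\|^2/n$. By (a) and (c),
\[
\hat c_k-c_k=O_p(n^{-1/2}),\qquad k=1,2 .
\]
Since $c_2=\alpha c_1$, on the event $|\hat c_1|\ge h_n$ we have $\hat c_2/\hat c_1-\alpha=O_p(n^{-1/2}/h_n)=O_p(n^{-g})$. If $|\alpha|>2h_n/\underline\sigma^2$, then $|c_1|>2h_n$, and this event has probability tending to one. It remains to show that $\hat\alpha_\Gamma-\alpha=O_p(n^{-g})$ when
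\begin{equation}
|\alpha|\le2hn^{g-1/2}/\underline\sigma^2 . \label{small}
\end{equation}
For $\zeta=\tau$ this is immediate, because $g=1/4$ and $\hat\alpha_\Gamma=0$. That case has used only fourth moments. From now on $\zeta<\tau$, so $1/4<g\le1/2$.

\medskip\noindent\textbf{Step 2: Residual effects.} Write $V_{it}=W_{it}+\Delta_{it}$, so that $|\Delta_{it}|\le2\bar\theta$. Since $\Theta_{11}$ has the same rank as $\Theta$, we have $\Theta_{22}=\Theta_{21}\Theta_{11}^+\Theta_{12}$. Also $\|(Y_{11})_{[R]}-\Theta_{11}\|\le2\|W\|$. By (b) and Assumption \ref{ass}(iii), the two pseudo-inverses differ by $O_p(n^{-3/4})$. As $\|\Theta\|\le\bar\theta\sqrt n$, the unclipped prediction of $\Theta_{22}$ has an error of norm $O_p(n^{1/4})$. This error has rank at most $2R$, and clipping does not increase its Frobenius norm. Hence
\[
\bar\Delta=\Big(n^{-1}\sum_{i>N_1,\,t>2T_1}\Delta_{it}^2\Big)^{1/2}=O_p(n^{-1/4}).
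\]

\medskip\noindent\textbf{Step 3: Sample transforms.} Define $D_0(z)=\mathbb E_ne^{z\Delta_{it}}$, $D_1(z)=\mathbb E_n\Delta_{it+1}e^{z\Delta_{it}}$, and
\[
A=\alpha M_X'M_\eta D_0+M_WD_1,\qquad B=M_WD_0 .
\]
We show that under (\ref{small}), uniformly on any compact subset of $|\re z|<\zeta$,
\begin{equation}
\hat A-A=O_p(n^{-g}),\qquad\hat B-B=O_p(n^{1/2-2g}). \label{transforms}
\end{equation}
Let $x<\zeta$ bound $|\re z|$ on a slightly larger compact set.

For $i>N_1$, replace the $\epsilon_{it}$ with $t\le T_1$ by independent copies in the definition of $W_{22}$, keeping $\Delta$ fixed. This changes each entry by $O(\bar\alpha^{T_1})$ in $L^2$. Since $|e^{z[v]}|\le\sqrt n$, it changes $\hat A$ and $\hat B$ by $O_p(\sqrt n\,\bar\alpha^{T_1})$, which is negligible. The new $W_{22}$ has the same law as the old one and is independent of $\Delta$. We may therefore condition on $\Delta$. Without the clipping $[\,\cdot\,]$, the conditional means of $\hat A$ and $\hat B$ would be $A$ and $B$.

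Consider the bias. We have $|e^{z[V]}-e^{zV}|\le2e^{x|V|}1\{|V|>L\}$. For $p>1$ close to one, the $L^p$ norm of the right side is at most
\[
Ce^{-(\tau/p-x)L}\le Ce^{-(\tau-\zeta)L}=Cn^{1/2-2g}.
\]
This bounds the bias of $\hat B$. In the bias of $\hat A$ we can replace $V_{it+1}$ by $\alpha X_{it}+\Delta_{it+1}$, because $\epsilon_{it+1}+\eta_{it+1}$ has mean zero and is independent of $V_{it}$. By H\"older's inequality that bias is at most $C(|\alpha|+\bar\Delta)n^{1/2-2g}$. This is $O_p(n^{-g})$, since $|\alpha|+\bar\Delta=O_p(n^{g-1/2})$.

Consider the variance. For $p>2$ close to two, the $L^p$ norm of $e^{x|[V]|}$ is at most
\[
Ce^{(x-\tau/p)_+L}\le Ce^{(\zeta-\tau/2)L}=Cn^{1/2-g}.
\]
Resampling the shocks dated $t+1-j$ changes $V_{it}$ and $V_{it+1}$ by $O(\bar\alpha^j)$ in every $L^q$. Moreover,
\[
|e^{z[v]}-e^{z[\tilde v]}|\le|z|\,|v-\tilde v|\left(e^{x|[v]|}+e^{x|[\tilde v]|}\right).
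\]
By H\"older's inequality, (c) applies to the summands of $\hat A$ and $\hat B$ with $b_j=C\bar\alpha^jn^{1/2-g}$. The rows are independent, so both standard deviations are $O(n^{-g})$. Note that $n^{-g}\le n^{1/2-2g}$.

These bounds hold in conditional $L^1$ at each point of the larger compact set. All the functions are analytic, so Cauchy's formula makes the bounds uniform on the smaller set. This proves (\ref{transforms}).

\medskip\noindent\textbf{Step 4: The integral.} Since $\zeta>\zeta_0$, there is a closed disc in $|\re z|<\zeta$ that contains a zero of $M_P$ and whose boundary $\Gamma$ contains no zero of $M_PM_Q$. Let $m\ge1$ be the number of zeros of $M_P$ in the disc, counted with multiplicity.

If $\delta$ and $h$ are small, then under (\ref{small}) the function $M_X(z)=M_\epsilon(z)Ee^{z\alpha X_{it}}$ is uniformly close to $M_P$ on the disc, and $M_\eta$ is uniformly close to $M_Q$. Hence $|M_W|\ge c$ on $\Gamma$, and by Rouch\'e's theorem $M_X$ has exactly $m$ zeros inside. Also $|D_0-1|+|D_1|\le C\bar\Delta$ on the disc. With probability approaching one, $D_1/D_0$ is therefore analytic there, and
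\begin{equation}
\frac1{2\pi\ii}\oint_\Gamma\frac AB\,dz=\frac1{2\pi\ii}\oint_\Gamma\left(\alpha\frac{M_X'}{M_X}+\frac{D_1}{D_0}\right)dz=\alpha m . \label{residue}
\end{equation}
Finally, $|A|\le C(|\alpha|+\bar\Delta)=O_p(n^{g-1/2})$. By (\ref{transforms}), on $\Gamma$ and with probability approaching one,
\begin{equation}
\left|\hat A/\hat B-A/B\right|\le C\left(|\hat A-A|+|A|\,|\hat B-B|\right)=O_p(n^{-g}). \label{ratio}
\end{equation}
This completes the proof. \hfill$\square$

\subsection{Proof of Proposition \ref{global}}

The set $\mathcal C$ is weakly compact. The innovation variance is continuous and positive on it, and so is bounded below. By compactness and the argument of Step 4, there are finitely many circles in $|\re z|<\zeta$ and constants $b,h>0$ with the following property. For every pair in $\mathcal C$ and every $\alpha$ satisfying (\ref{small}), one of the circles has $|M_W|\ge2b$ on it and encloses exactly one zero of $M_W$, which is a zero of $M_X$.

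Retain a circle if $|\hat B|\ge b$ on it and $\hat B$ has exactly one zero inside. Compute $\hat\alpha_\Gamma$ with $m=1$ for each retained circle. Use the value that is largest in absolute value, or zero if no circle is retained, in place of $\hat\alpha_\Gamma$ in the estimator of Section 2.

By Step 1 we may assume (\ref{small}). By (\ref{transforms}) and Rouch\'e's theorem, with probability approaching one the circle just described is retained, and every retained circle has $|B|\ge b/2$ on it and encloses exactly one zero of $B$. Each retained circle thus encloses at most one zero of $M_X$. By (\ref{residue}) and (\ref{ratio}), each computed value is within some $e_n=O_p(n^{-g})$ of $0$ or of $\alpha$, and at least one is within $e_n$ of $\alpha$. The value largest in absolute value is then within $3e_n$ of $\alpha$. \hfill$\square$

\subsection{A Bound on Total Variation}

Fix $\beta>0$ and let $\mathbb S=\{|\re z|\le\beta/2\}$.

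\begin{lemma}\label{path}
Let $0\le s\le s_0\le1/2$. Let $p_s$ and $q_s$ be mean-zero probability densities with moment generating functions $M_s=M_0e^{-sJ}$ and $\tilde M_s=\tilde M_0e^{sJ}$, where all these functions and $J$ are analytic near $\mathbb S$. Put $H_s=(M_0'-J'M_0)e^{-sJ}$. Suppose that for some $C_0$, $\Lambda_1\ge0$ and $\Lambda_2\ge1$, and for all $s$, $y\in\mathbb R$ and $z\in\mathbb S$:

(i) $\min\{p_s(y),q_s(y)\}\ge C_0^{-1}e^{-\beta|y|}$;

(ii) $|M_s(z)|+|M_s'(z)|+|\tilde M_s(z)|\le C_0e^{-|z|^2/C_0}$;

(iii) $|H_s(z)|\le\Lambda_1e^{-|z|^2/C_0}$ and $|J''(z)|\le\Lambda_2e^{C_0|z|}$.

\noindent Let $0<a\le\bar\alpha/2$, and let $\mathbb P_s$ be the law of the matrix $W$ when $\alpha=a/(1-s)$, $\epsilon_{it}\sim p_s$ and $\eta_{it}\sim q_s$. Then
\[
\operatorname{TV}(\mathbb P_{s_0},\mathbb P_0)\le Cs_0\sqrt n\left(\Lambda_1a+\Lambda_2a^2\right),
\]
where $C$ depends only on $C_0$, $\beta$ and $\bar\alpha$.
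\end{lemma}

\noindent\textbf{Proof.} We differentiate the characteristic function in $s$ and represent the derivative by a martingale with small variance.

\medskip\noindent\textbf{Step 1: Differentiation.} Consider one row. Let $u_1,\ldots,u_T$ be purely imaginary, let $u_t=0$ for all other $t$, and put $v_t=\sum_{j\ge0}\alpha^ju_{t+j}$. Then $v_t-u_t=\alpha v_{t+1}$, and
\[
\Phi_s(u)=Ee^{\sum_tu_tW_t}=\prod_{t\le T}M_s(v_t)\tilde M_s(u_t).
\]
Since $\partial_s\alpha=\alpha/(1-s)$, we have $\partial_sv_t=(1-s)^{-1}\sum_{j\ge1}\alpha^jv_{t+j}$. Both $v_t$ and $\partial_sv_t$ decay geometrically as $t\to-\infty$, so the product can be differentiated term by term. The derivative of the factor with index $t$ is
\[
\left\{\left(J(u_t)-J(v_t)\right)M_s(v_t)+M_s'(v_t)\,\partial_sv_t\right\}\tilde M_s(u_t).
\]
By Taylor's formula, $J(u)-J(v)=-(v-u)J'(v)+(v-u)^2G(v,u)$, where
\[
G(v,u)=\int_0^1(1-w)J''(v+w(u-v))\,dw .
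\]
Also $M_s'-(1-s)J'M_s=H_s$. The derivative of the factor therefore equals
\begin{equation}
\left\{\alpha^2v_{t+1}^2G(v_t,u_t)M_s(v_t)+\frac{\alpha v_{t+1}H_s(v_t)}{1-s}+\sum_{j\ge2}\frac{\alpha^jv_{t+j}M_s'(v_t)}{1-s}\right\}\tilde M_s(u_t). \label{derivative}
\end{equation}

\medskip\noindent\textbf{Step 2: Inversion.} Let $\Psi$ be analytic near $\mathbb S$ with $|\Psi(z)|\le\Lambda e^{-c|z|^2}$ on $\mathbb S$. Shift the inversion contour to $\re z=\pm\beta/2$ and apply Plancherel's theorem. This shows that $\Psi(z)=\int e^{zy}\psi(y)dy$ for imaginary $z$, where $\int|\psi|^2e^{\beta|y|}dy\le C\Lambda^2$. By (i), $\psi/p_s$ has second moment at most $C\Lambda^2$ under $p_s$. The same argument applies in two variables on $\mathbb S^2$, where $|G(v,u)|\le\Lambda_2e^{C_0(|v|+|u|)}$.

We obtain functions $\ell_1,\ell_2,k_1,k_2$ such that, for imaginary $v$ and $u$,
\begin{gather*}
E\ell_j(\epsilon)e^{v\epsilon}=v^jM_s(v),\qquad Ek_1(\epsilon)e^{v\epsilon}=H_s(v),\\
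Ek_2(\epsilon,\eta)e^{v\epsilon+u\eta}=G(v,u)M_s(v)\tilde M_s(u).
\end{gather*}
They satisfy $E\ell_j=0$, $E|\ell_j|^2\le C$ and $E|k_j|^2\le C\Lambda_j^2$ for $j=1,2$. In addition, $E\epsilon e^{v\epsilon}=M_s'(v)$ and $E\epsilon^2\le C$.

\medskip\noindent\textbf{Step 3: The martingale.} Each term of (\ref{derivative}) contains a power of some $v_r$ with $r>t$. The term vanishes if $r>T$. If $r\le0$, we substitute $v_r=\alpha^{1-r}v_1$. We then absorb the power into the factor of $\Phi_s$ with index $\max\{r,1\}$, by means of $\ell_1$ or $\ell_2$. This gives $\partial_s\Phi_s(u)=E[e^{\sum_tu_tW_t}S]$, where
\[
S=\sum_{r=1}^T\left\{\ell_2(\epsilon_r)S_{2r}+\frac{\ell_1(\epsilon_r)S_{1r}}{1-s}\right\}.
\]
For $r\ge2$ the coefficients are
\[
S_{2r}=\alpha^2k_2(\epsilon_{r-1},\eta_{r-1}),\qquad S_{1r}=\alpha k_1(\epsilon_{r-1})+\sum_{j\ge2}\alpha^j\epsilon_{r-j},
\]
and for $r=1$ they are
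\[
S_{21}=\sum_{j\ge1}\alpha^{2j}k_2(\epsilon_{1-j},\eta_{1-j}),\qquad S_{11}=\sum_{j\ge1}\alpha^jk_1(\epsilon_{1-j})+\sum_{j\ge2}(j-1)\alpha^j\epsilon_{1-j}.
\]
The variable $S$ does not depend on $u$. Its summands are martingale differences with $L^2$ norm at most $C(\Lambda_1a+\Lambda_2a^2)$.

\medskip\noindent\textbf{Step 4: Conclusion.} For the whole panel the same representation holds with the sum $S^{\ast}$ of $N$ independent copies of $S$, and $E|S^{\ast}|\le C\sqrt n(\Lambda_1a+\Lambda_2a^2)$. Let $\varphi$ be smooth with compact support and $|\varphi|\le1$. Fourier inversion and Fubini's theorem give
\[
\left|\int\varphi\,d\mathbb P_{s_0}-\int\varphi\,d\mathbb P_0\right|=\left|\int_0^{s_0}E_s[\varphi(W)S^{\ast}]\,ds\right|\le Cs_0\sqrt n\left(\Lambda_1a+\Lambda_2a^2\right).
\]
Taking the supremum over $\varphi$ proves the lemma. \hfill$\square$

\subsection{Proof of Theorem \ref{lower}}

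We use the same $\Theta$ at both ends of a path as in Lemma \ref{path}. The two values of $\alpha$ differ by at least $as_0$. If the total variation distance is at most $1/3$, every estimator errs by at least $as_0/2$ with probability at least $1/3$ at one of the two ends. It therefore suffices to construct suitable paths inside $\mathcal M_\delta$.

We need a growth bound. Let $M$ be analytic, bounded and free of zeros on a strip $|\re z|<b$, with $M(0)=1$, and let $K=\log M$ with $K(0)=0$. Then on every narrower closed strip
\begin{equation}
|K(z)|+|K'(z)|+|K''(z)|\le Ce^{C|z|}. \label{growth}
\end{equation}
Indeed, $1+\log\sup|M|-\re K$ is positive and harmonic. Harnack's inequality along a chain of discs of fixed radius bounds it by $Ce^{C|z|}$. The gradient estimate for harmonic functions then bounds $K'$. Integration and Cauchy's formula bound $K$ and $K''$.

\medskip\noindent\textbf{Step 1: The start of the path.} Take $\beta>\tau$, put $\rho=(\tau/\beta)^2$, and take $\beta'\in(\beta,\tau/\rho)$. Let $\Pi_\omega$ be the compound Poisson law with intensity $\omega>0$ and jump density $j(y)=\frac\beta2e^{-\beta|y|}$. We can write $\Pi_\omega=e^{-\omega}\delta_0+\varphi_\omega$, where $\delta_0$ is the point mass at zero and $\varphi_\omega$ is the convolution of $j$ with a positive measure that has mass $\omega e^{-\omega}$ at zero. Hence
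\[
\varphi_\omega\ge\omega e^{-\omega}j,\qquad\varphi_\omega(y-w)\le e^{\beta|w|}\varphi_\omega(y).
\]
It follows that, for any function $\phi$ and any fixed probability density $\phi_0$,
\begin{equation}
|\phi\ast\Pi_\omega|\le C\,\varphi_\omega\,\sup_ye^{\beta'|y|}|\phi(y)|,\qquad\phi_0\ast\Pi_\omega\ge c\,\varphi_\omega . \label{compare}
\end{equation}
The constants are uniform for $\omega$ in a compact subset of $(0,\infty)$.

Let $\phi_0$ be the density of $\rho\epsilon+Z$, where $\epsilon\sim P$ and $Z\sim N(0,2\omega)$ are independent. Then $\phi_0(y)\le Ce^{-\beta'|y|}$. Put $p_0=\phi_0\ast\Pi_\omega$, and define $\tilde\phi_0$ and $q_0$ from $Q$ in the same way. The transform of $p_0$ is
\[
M_0(z)=M_P(\rho z)\exp\left\{\omega z^2+\frac{\omega z^2}{\beta^2-z^2}\right\},
\]
and $\tilde M_0$ has $M_Q$ in place of $M_P$. On each strip $|\re z|\le b<\beta$, these transforms and their derivatives are bounded by $Ce^{-\omega(\im z)^2/2}$. By (\ref{compare}),
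\begin{equation}
p_0(y)\ge ce^{-\beta|y|},\qquad p_0(y-w)\le Ce^{\beta|w|}p_0(y), \label{regular}
\end{equation}
and likewise for $q_0$. If $\beta$ is close enough to $\tau$, and $\omega$ is then small enough, we have $p_0\in\mathcal U_\delta(P)$ and $q_0\in\mathcal U_\delta(Q)$. We fix such $\beta$ and $\omega$.

\medskip\noindent\textbf{Step 2: Part (i).} Apply Lemma \ref{path} with $J=0$, $a=\bar\alpha/2$ and $s_0=cn^{-1/2}$. Here $\Lambda_1$ and $\Lambda_2$ are constants.

\medskip\noindent\textbf{Step 3: Part (iii).} Now $M_P(\rho z)$ has no zeros on $|\re z|<\tau/\rho$, so its real powers are analytic there. Take $J=\log M_0$. Then $H_s=0$, and by (\ref{growth}) we may take $\Lambda_1=0$ and $\Lambda_2=C$. It remains to show that $M_s$ and $\tilde M_s$ belong to admissible densities when $s$ is small. Consider
\[
M_P(\rho z)^{1-s}e^{(1-s)\omega z^2}\qquad\text{and}\qquad M_Q(\rho z)M_P(\rho z)^se^{(1+s)\omega z^2}.
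\]
On $|\re z|\le\beta'$ these functions are bounded by $Ce^{-c|z|^2}$ uniformly in $s\le1/2$, and they converge pointwise as $s\to0$. Invert them along $\re z=\pm\beta'$ and use dominated convergence. They are then seen to be the transforms of real functions $\phi_s$ and $\tilde\phi_s$ with
\[
\sup_ye^{\beta'|y|}\left(|\phi_s-\phi_0|+|\tilde\phi_s-\tilde\phi_0|\right)\to0\qquad\text{as }s\to0 .
\]
The functions $p_s=\phi_s\ast\Pi_{(1-s)\omega}$ and $q_s=\tilde\phi_s\ast\Pi_{(1+s)\omega}$ have transforms $M_s$ and $\tilde M_s$. By (\ref{compare}), $p_s\ge(c-o(1))\varphi_{(1-s)\omega}$ and $q_s\ge(c-o(1))\varphi_{(1+s)\omega}$. They are therefore positive and satisfy condition (i) of Lemma \ref{path} for small $s$. They have mass one and mean zero because $J(0)=J'(0)=0$. Condition (ii) follows from the Gaussian factor and Cauchy's formula. Finally, $\int e^{\tau|y|}(|p_s-p_0|+|q_s-q_0|)dy\to0$, so they lie in the two neighborhoods for small $s$.

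Lemma \ref{path} now bounds the distance by $Cs_0\sqrt n\,a^2$. The choice $s_0=c\min\{1,1/(a^2\sqrt n)\}$ proves part (iii).

\medskip\noindent\textbf{Step 4: Part (ii), construction of $J$.} In Step 1 take $\beta<2\zeta_0$, and fix $x\in(\beta/2,\zeta_0)$. In this step and the next, let $L=(\log n)/(2x)$. The function $K=\log M_0$ is analytic on $|\re z|<\zeta_0$ and satisfies (\ref{growth}) on $|\re z|\le x$. Define the entire function
\[
\chi(z)=\pi^{-1/2}\int_{-L^{2/3}}^{L^{2/3}}e^{(z-\ii w)^2}dw .
\]
The corresponding integral over the whole line equals one. With $t=\im z$ and $|\re z|\le x$, we thus have
\[
|\chi(z)|\le Ce^{-(|t|-L^{2/3})_+^2},\qquad|\chi'(z)|\le C,
\]
and $|1-\chi(z)|+|\chi'(z)|\le Ce^{-cL^{4/3}}$ when $|t|\le L^{2/3}/2$.

Inversion along $\re z=\pm x$ shows that $K\chi$ is the transform of a real function $\nu$ with
\[
|\nu(y)|\le Ce^{CL^{2/3}}e^{-x|y|}=e^{o(L)}e^{-x|y|}.
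\]
Since $K(0)=K'(0)=0$, we have $K(z)\chi(z)=\int(e^{zy}-1-zy)\nu(y)dy$ for $|\re z|<x$. We truncate this signed L\'evy measure and set
\[
J(z)=\int_{-L}^{L}(e^{zy}-1-zy)\,\nu(y)\,dy .
\]
As $x>\beta/2$, we have $|J''|\le e^{o(L)}$ on $\mathbb S$.

We next bound $H_0=M_0'-J'M_0$, which is analytic on $|\re z|<\beta$. On the imaginary axis $z=\ii t$,
\[
H_0=M_0\left\{\left(K(1-\chi)\right)'+\int_{|y|>L}y(e^{zy}-1)\nu(y)dy\right\},\qquad|M_0|\le e^{-\omega t^2}.
\]
The first term contributes at most $Ce^{-cL^{4/3}}e^{-\omega t^2/2}$. To see this, use the bound on $1-\chi$ and $\chi'$ when $|t|\le L^{2/3}/2$, and the Gaussian factor otherwise. The second term contributes at most $e^{-xL+o(L)}e^{-\omega t^2}$.

Fix $b\in(x,\beta)$. On $|\re z|\le b$ we have $|J'|\le e^{(b-x)L+o(L)}$, and so $|H_0|\le e^{(b-x)L+o(L)}e^{-\omega t^2/2}$. Apply the three-lines theorem to the bounded function $H_0(z)e^{-\omega z^2/2}$, between the lines $\re z=0$ and $\re z=\pm b$. This gives
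\begin{equation}
|H_0(z)|\le e^{(\beta/2-x)L+o(L)}e^{-\omega t^2/2}\qquad\text{on }\mathbb S . \label{threelines}
\end{equation}

\medskip\noindent\textbf{Step 5: Part (ii), conclusion.} Fix $\varepsilon'>0$ and put
\[
s_0=e^{-(\beta-x+\varepsilon')L},\qquad a=e^{(\beta/2-x)L}.
\]
Then $a\to0$ and $s_0\int_{-L}^Le^{\beta|y|}|\nu(y)|dy\to0$. Expanding the exponential as a series of convolutions shows that $e^{\mp sJ}$ is the transform of a translate of $\delta_0+\mu$, where $\mu$ is a signed measure. Uniformly in $s\le s_0$, both the translation and $\int e^{\beta|y|}d|\mu|$ tend to zero. By (\ref{regular}), $|p_0\ast\mu|\le o(1)p_0$ and $|q_0\ast\mu|\le o(1)q_0$.

Hence $M_0e^{-sJ}$ and $\tilde M_0e^{sJ}$ are the transforms of positive functions $p_s$ and $q_s$, which are small translates of $(1+o(1))p_0$ and $(1+o(1))q_0$. They have mass one and mean zero because $J(0)=J'(0)=0$. For large $n$ they lie in the two neighborhoods and satisfy condition (i) of Lemma \ref{path}. Since $|e^{\pm sJ}|\le C$ on $|\re z|\le b$, condition (ii) also holds. By (\ref{threelines}), condition (iii) holds with $\Lambda_1=ae^{o(L)}$ and $\Lambda_2=e^{o(L)}$. The constant $C_0$ does not depend on $n$. Because $\sqrt n=e^{xL}$, the lemma gives
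\[
\operatorname{TV}(\mathbb P_{s_0},\mathbb P_0)\le s_0\sqrt n\,a^2e^{o(L)}=e^{-\varepsilon'L+o(L)}\to0 .
\]
The two values of $\alpha$ differ by at least
\[
as_0=e^{-(\beta/2+\varepsilon')L}=n^{-(\beta+2\varepsilon')/(4x)} .
\]
Taking $\beta$ close to $\tau$, $x$ close to $\zeta_0$ and $\varepsilon'$ small proves part (ii). \hfill$\square$

\subsection{Proofs of Theorem \ref{main} and Corollary \ref{poly}}

For the upper bounds in Theorem \ref{main}, apply Theorem \ref{upper} with $\zeta=\tau/2$ in part (i), with $\zeta$ slightly above $\zeta_0$ in part (ii), and with $\zeta=\tau$ in part (iii). The lower bounds follow from Theorem \ref{lower}(i) when $\zeta_0\le\tau/2$, from Theorem \ref{lower}(ii) when $\tau/2<\zeta_0<\tau$, and from Theorem \ref{lower}(iii) with $a=n^{-1/4}$ when $\zeta_0=\tau$.

The upper bound in Corollary \ref{poly} is Step 1 of the proof of Theorem \ref{upper} with $g=1/4$. That step needs only bounded fourth moments and an innovation variance bounded below.

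For the lower bound, choose mean-zero laws $P_1$ and $Q_1$ with finite support in the two neighborhoods, with $P_1$ nondegenerate and supported on a shifted lattice. Then $M_{P_1}(z)$ is an exponential times a polynomial in $e^{bz}$ for some $b>0$, so its zeros lie on finitely many vertical lines. Exponential tilting followed by recentering translates these lines. After a small tilt, $P_1$ is still in its neighborhood and $M_{P_1}$ has no zeros on some strip $|\re z|<\tau$. Sufficiently small exponential-moment neighborhoods of $P_1$ and $Q_1$, with this $\tau$, are contained in the given neighborhoods of $P$ and $Q$. Theorem \ref{lower}(iii), applied at $(P_1,Q_1)$ with $a=n^{-1/4}$, gives the result. \hfill$\square$

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Andrews, D.W.K., Cheng, X., 2012. Estimation and inference with weak, semi-strong, and strong identification. \textit{Econometrica} 80, 2153--2211.

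Armstrong, T.B., Weidner, M., Zeleneev, A., 2022. Robust estimation and inference in panels with interactive fixed effects. arXiv:2210.06639.

Ben-Moshe, D., 2021. Identification of linear regressions with errors in all variables. \textit{Econometric Theory} 37. arXiv:1404.1473.

Boot, T., Juodis, A., 2023. Uniform inference in linear error-in-variables models: divide-and-conquer. arXiv:2301.04439.

D'Haultf{\oe}uille, X., 2011. On the completeness condition in nonparametric instrumental problems. \textit{Econometric Theory} 27, 460--471.

Erickson, T., Whited, T.M., 2002. Two-step GMM estimation of the errors-in-variables model using high-order moments. \textit{Econometric Theory} 18, 776--799.

Evdokimov, K., White, H., 2012. Some extensions of a lemma of Kotlarski. \textit{Econometric Theory} 28, 925--932.

Geary, R.C., 1942. Inherent relations between random variables. \textit{Proceedings of the Royal Irish Academy A} 47, 63--76.

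Lata{\l}a, R., 2005. Some estimates of norms of random matrices. \textit{Proceedings of the American Mathematical Society} 133, 1273--1282.

Lee, N., Moon, H.R., Weidner, M., 2012. Analysis of interactive fixed effects dynamic linear panel regression with measurement error. \textit{Economics Letters} 117, 239--242.

Lee, N., Moon, H.R., Zhou, Q., 2017. Many IVs estimation of dynamic panel regression models with measurement error. \textit{Journal of Econometrics} 200, 251--259.

Lindner, A., Pan, L., Sato, K., 2018. On quasi-infinitely divisible distributions. \textit{Transactions of the American Mathematical Society} 370, 8483--8520.

Lukacs, E., 1970. \textit{Characteristic Functions}, second edition. Griffin, London.

Mattner, L., 1993. Some incomplete but boundedly complete location families. \textit{Annals of Statistics} 21, 2158--2162.

Owen, A.B., Perry, P.O., 2009. Bi-cross-validation of the SVD and the nonnegative matrix factorization. \textit{Annals of Applied Statistics} 3, 564--594.

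Reiers{\o}l, O., 1950. Identifiability of a linear relation between variables which are subject to error. \textit{Econometrica} 18, 375--389.

Wedin, P.-{\AA}., 1973. Perturbation theory for pseudo-inverses. \textit{BIT} 13, 217--232.

Wu, W.B., 2005. Nonlinear system theory: another look at dependence. \textit{Proceedings of the National Academy of Sciences} 102, 14150--14154.

Zhu, Y., 2019. How well can we learn large factor models without assuming strong factors? arXiv:1910.10382.

\endgroup
\end{document}
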